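# Bernstein Copula Calibration of Multiple Tests in Growing Dimension or without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple test calibrated with an estimated copula has a random family-wise error rate (FWER). Neumann, Bodnar, Pfeifer and Dickhaus proved that this realized FWER is asymptotically normal for the Bernstein estimator, given a fixed number $m$ of hypotheses and a smooth copula. We extend their theorem in two directions, for equal local levels and Bernstein degrees at least proportional to the sample size $n$.

First, under second-order regularity and non-degeneracy conditions, asymptotic normality and a data-driven confidence bound hold for $m=o(\sqrt n)$. This covers all non-singular Gaussian copulae of growing dimension whose correlations stay away from $\pm1$. For Gumbel copulae with parameter $\beta>1$, the dimension may be almost $n^\beta$. In the worst case over our class, the range $m=o(\sqrt n)$ is sharp for the Bernstein calibration, and no rank-based calibration extends the range of root-$n$ accuracy by more than a logarithmic factor.

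Second, for fixed $m$ we obtain the limit law for every copula at almost every significance level. It is normal, possibly degenerate, if the copula has no ties between coordinates.

*Keywords:* Effective number of tests, empirical beta copula, family-wise error rate, leave-one-out method, minimax lower bound, simultaneous test procedure

## 1 Introduction

The local significance level of a simultaneous test procedure is determined by the copula of its test statistics; see [8]. If this copula is estimated, one needs to know how far the resulting FWER is from its target $\alpha$. Parametric copulae were treated in [23], and consistency for Archimedean copulae in [17]. For the nonparametric Bernstein estimator, Theorem 3.5 of [15] gives consistency, asymptotic normality and a confidence region; see [16] for the journal version. The argument in [15] requires a fixed dimension $m$, bounded second derivatives of the copula, and degrees of larger order than $n$. Its confidence region presupposes a consistent variance estimator.

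More is known about the underlying copula estimators. Following [11] and [21], it was shown in [22] that, for fixed $m$, continuous first derivatives and degrees proportional to $n$ suffice for weak convergence. Lower degrees are possible if the derivatives are Lipschitz, and almost sure remainder bounds are given in [13]. Certain non-smooth copulae are treated in [5], in a topology which does not in general control values at a given point.

In growing dimension, [4] linearizes the empirical copula uniformly over margins of a fixed size. The bounds in [3] for empirical tail dependence functions contain, up to logarithms, a term $m^{3/2}k^{-1/4}$, where $k$ is the effective sample size and $m$ is the number of coordinates evaluated jointly. The FWER involves all coordinates at once. We know of no limit theorem for the realized FWER of a nonparametric copula calibration with $m\to\infty$, nor of one for arbitrary copulae.

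Section 2 gives a finite-sample linearization of the Bernstein estimator under a second-order condition. Section 3 contains the main results. Theorem 3.2 treats growing $m$ under that condition, and Theorem 3.3 treats every copula of fixed dimension at almost every level. Section 4 gives worst-case lower bounds which identify the threshold $m\asymp\sqrt n$. Gaussian and Gumbel copulae are the subject of Section 5, and Section 6 discusses limitations. Auxiliary lemmas and the longer proofs are collected in Section 7.

## 2 Linearization of empirical Bernstein copulae

Let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge3$, be i.i.d. in $\mathbb R^m$, $m\ge2$, with continuous marginal distribution functions and copula $C$. Let $\mathbf U_i\sim C$ be their marginal probability transforms, $P$ the law of $\mathbf U_1$, and $P_n$ the empirical measure of the $\mathbf U_i$. With $R_{ij}$ the rank of $X_{ij}$ within coordinate $j$, the empirical copula is
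$$\hat C_n(\mathbf v)=n^{-1}\#\{i: R_{ij}\le\lceil nv_j\rceil\text{ for all }j\}.$$

As in [22], we write the Bernstein estimator with degrees $K_1,\dots,K_m$ as a mixture. Its diagonal section is
$$\hat\delta_n(u)=\mathbb E_*\hat C_n(\mathbf k/n),\qquad k_j=\lceil nS_j/K_j\rceil .\tag{1}$$
Here the $S_j\sim\mathrm{Bin}(K_j,u)$ are independent of each other and of the data, and $\mathbb E_*$ integrates over them only. Both $\hat\delta_n$ and $\delta(u):=C(u\mathbf 1)$ are continuous distribution functions on $[0,1]$.

Fix $p\in(0,1)$. With $\leftarrow$ denoting the generalized inverse, put
$$q=\delta^{\leftarrow}(p),\qquad \mathbf q=q\mathbf 1,\qquad t=1-q,\qquad N=\min(n,K_1,\dots,K_m).$$
The Fréchet bounds give $(1-p)/m\le t\le1-p$. For $\mathbf a\in[0,1]^m$ define
$$f_{\mathbf v}(\mathbf x)=\mathbb 1\{\mathbf x\le\mathbf v\}-\sum_ja_j\mathbb 1\{x_j\le v_j\},\qquad \omega(\mathbf v)=C(\mathbf v)-p-\mathbf a^\top(\mathbf v-\mathbf q),$$
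and set $\lambda=\sum_ja_j$ and $\sigma^2=\operatorname{Var}f_{\mathbf q}(\mathbf U_1)$.

For $\mathbf k\in\{0,\dots,n\}^m$, let $\tau^{(i)}_j$ be the $k_j$-th order statistic of coordinate $j$ of the $\mathbf U$-sample without observation $i$. Let $\tau_j^-$ and $\tau_j^+$ be the $(k_j-1)$-th and $k_j$-th order statistics of $U_{3j},\dots,U_{nj}$. An order statistic equals $0$ if its index is non-positive, and $1$ if its index exceeds the sample size.

The first result avoids taking a supremum over $m$-dimensional boxes. Its proof adapts the second-moment technique for leave-one-out error estimates from [20] and [2].

**Theorem 2.1 (Leave-one-out representation).** *For every copula, every $\mathbf a\in[0,1]^m$ and every deterministic $\mathbf k$,*
$$\hat C_n(\mathbf k/n)=p+\mathbf a^\top(\mathbf k/n-\mathbf q)+(P_n-P)f_{\mathbf q}+\frac1n\sum_{i=1}^n\omega(\boldsymbol\tau^{(i)})+R,$$
*where*
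$$\mathbb ER^2\le\frac1n\,\mathbb E P(f_{\boldsymbol\tau^{(1)}}-f_{\mathbf q})^2+4\,\mathbb E\Delta^2,\qquad \Delta=2\mathbf a^\top(\boldsymbol\tau^+-\boldsymbol\tau^-)+\omega(\boldsymbol\tau^+)-\omega(\boldsymbol\tau^-).$$

*Proof.* Almost surely, $R_{ij}\le k_j$ if and only if $U_{ij}\le\tau_j^{(i)}$. Hence
$$\hat C_n(\mathbf k/n)-\mathbf a^\top\mathbf k/n=n^{-1}\sum_if_{\boldsymbol\tau^{(i)}}(\mathbf U_i).$$
Since $Pf_{\mathbf v}=p-\mathbf a^\top\mathbf q+\omega(\mathbf v)$, the representation holds with $R=n^{-1}\sum_ig_i$, where
$$g_i=(f_{\boldsymbol\tau^{(i)}}-f_{\mathbf q})(\mathbf U_i)-P(f_{\boldsymbol\tau^{(i)}}-f_{\mathbf q}).$$
Given all observations except the $i$-th, $g_i$ is centered and has variance at most $P(f_{\boldsymbol\tau^{(i)}}-f_{\mathbf q})^2$.

For $i=1,2$, define $\tilde g_i$ in the same way with $\boldsymbol\tau^+$ in place of $\boldsymbol\tau^{(i)}$. The variable $\tilde g_1$ does not involve $\mathbf U_2$, while $g_2$ and $\tilde g_2$ integrate to zero in $\mathbf U_2$. The same holds with the indices exchanged. Therefore
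$$\mathbb Eg_1g_2=\mathbb E(g_1-\tilde g_1)(g_2-\tilde g_2).$$
For $i=1,2$ we have $\boldsymbol\tau^-\le\boldsymbol\tau^{(i)}\le\boldsymbol\tau^+$. Thus $|f_{\boldsymbol\tau^{(i)}}-f_{\boldsymbol\tau^+}|$ is bounded by
$$e(\mathbf x)=\mathbb 1\{\mathbf x\le\boldsymbol\tau^+\}-\mathbb 1\{\mathbf x\le\boldsymbol\tau^-\}+\sum_ja_j\mathbb 1\{\tau_j^-<x_j\le\tau_j^+\},$$
and $Pe=\Delta$. It follows that $|g_i-\tilde g_i|\le e(\mathbf U_i)+\Delta$. Conditioning on $\mathbf U_3,\dots,\mathbf U_n$ gives $|\mathbb Eg_1g_2|\le4\mathbb E\Delta^2$, and exchangeability yields the claim. □

From now on $m$, $C$ and the degrees may depend on $n$.

**Assumption 2.2 (Regularity at level $p$).** There are $\mathbf a\in[0,1]^m$ and a constant $A\ge1$, with $A$ not depending on $n$, such that the following hold.

(a) For all $\mathbf v\in[0,1]^m$ we have $|\omega(\mathbf v)|\le A\,Q(\mathbf v-\mathbf q)$, where $(Q,d)$ is one of the two pairs
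$$\text{(I)}\quad Q(\mathbf x)=\|\mathbf x\|_2^2/t,\quad d=m;\qquad\qquad\text{(II)}\quad Q(\mathbf x)=\|\mathbf x\|_\infty^2/t^2,\quad d=\log(2m)/t.$$

(b) $\mathbb P(|U_{1j}-q|\le x,\ |U_{1l}-q|\le x)\le Ax^2/t$ for all $j\ne l$ and $x>0$.

(c) $\lambda^2t\ge1/A$.

Under (a), $\mathbf a=\nabla C(\mathbf q)$ and $\lambda=\delta'(q)$. The quantity $d$ plays the role of an effective number of tests. Lemma 7.2 derives (a) and (b) from local bounds on second derivatives.

Below, $c$ denotes positive constants depending only on $A$ and $p$. Assumption 2.2 implies
$$\max(1/t,\ \lambda,\ \lambda^2t)\le cd,\qquad \sigma\le\tfrac12+\lambda\sqrt t\le c\lambda\sqrt t.\tag{2}$$
Indeed, in case (I) the choice $\mathbf v=\mathbf q+t\mathbf a/(2A)$ gives $t\|\mathbf a\|_2^2\le4A$, so that $\lambda^2t\le4Am$. In case (II) the choice $\mathbf v=\mathbf 1$ gives $\lambda t\le1+A$. The other bounds are immediate. We abbreviate
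$$\varepsilon=d\sqrt n/N.$$

**Theorem 2.3 (Linearization).** *Let Assumption 2.2 hold and let $d\le N$. For every $u=q+y\sqrt{t/N}\in[0,1]$,*
$$\sqrt n\;\mathbb E\big|\hat\delta_n(u)-p-\lambda(u-q)-(P_n-P)f_{\mathbf q}\big|\le c(1+y^2)\{(d/N)^{1/4}+\varepsilon\},$$
*and $\sqrt n\,|\delta(u)-p-\lambda(u-q)|\le Ay^2\varepsilon$.*

*Proof.* The second bound is a special case of (a). For the first, apply Theorem 2.1 conditionally on the vector $\mathbf k$ in (1). Write $c_y$ for constants of the form $c(1+y^2)$.

Let $\mathbf x=\mathbf v-\mathbf q$, where $\mathbf v$ is any of $\boldsymbol\tau^{(1)},\boldsymbol\tau^+,\boldsymbol\tau^-$. Put $r_0=4$ in case (I) and $r_0=4\log(2m)$ in case (II). Then $r_0/t\le cd\le cN$, so Lemma 7.1 gives $\|x_j\|_{L^r}^2\le c_y\,rt/N$ for $2\le r\le r_0$. Consequently,
$$\mathbb Ex_j^2\le c_y\,t/N,\qquad\|Q(\mathbf x)\|_{L^2}\le c_y\,d/N.\tag{3}$$
In case (I) the second bound is Minkowski's inequality. In case (II) it follows from $\|\max_j|x_j|\|_{L^4}\le m^{1/r_0}\max_j\|x_j\|_{L^{r_0}}$.

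Rounding gives $|\mathbb E_*\mathbf a^\top\mathbf k/n-\lambda u|\le\lambda/n$, and (3) gives $\mathbb E|\omega(\boldsymbol\tau^{(1)})|\le c_yd/N$. Given $\mathbf k$, the difference $\tau_j^+-\tau_j^-$ is zero or a uniform spacing, so its $L^2$ norm is at most $2/n$. By (2) and (3), $\|\Delta\|_{L^2}\le c_yd/N$.

It remains to bound $P(f_{\mathbf v}-f_{\mathbf q})^2$. The symmetric difference of $[\mathbf 0,\mathbf v]$ and $[\mathbf 0,\mathbf q]$ has probability at most
$$C(\mathbf v\vee\mathbf q)-C(\mathbf v\wedge\mathbf q)\le\sum_ja_j|x_j|+2AQ(\mathbf x).$$
Expanding the square and using (b) yields
$$\int\Big(\sum_ja_j\mathbb 1\{|z_j-q|\le|x_j|\}\Big)^2dP(\mathbf z)\le2\sum_ja_j|x_j|+\frac{2A\lambda}t\sum_ja_jx_j^2.$$
With (2) and (3) we obtain
$$\mathbb EP(f_{\boldsymbol\tau^{(1)}}-f_{\mathbf q})^2\le c_y\Big(\lambda\sqrt{t/N}+\frac dN+\frac{\lambda^2}N\Big)\le c_y\big(\sqrt{d/N}+\varepsilon^2\big).$$
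Collecting these bounds and applying Jensen's inequality to $\mathbb E_*$ proves the theorem. □

## 3 The realized error rate of the calibrated test

We use the testing model of [15, Section 3]. Each of $m$ hypotheses is rejected if its p-value is below a common local level $\alpha_{loc}$. Only the following consequence of the assumptions made there is needed.

**Assumption 3.1.** Under a least favorable parameter configuration, the FWER equals $1-h(\delta(1-\alpha_{loc}))$. Here $h$ is a known, non-decreasing, continuously differentiable map of $[0,1]$ onto itself which does not depend on $n$.

For a fixed $\alpha\in(0,1)$, let $p=h^{\leftarrow}(1-\alpha)$. The ideal local level is then $t$. The calibrated test uses $1-\hat u$ instead, and
$$\hat u=\hat\delta_n^{\leftarrow}(p),\qquad\widehat{\mathrm{FWER}}=1-h(\delta(\hat u)).$$
As in [15], the realized FWER is thus the error rate function evaluated at the estimated local level.

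Our confidence bound uses subsampling [18] with disjoint batches, so no derivatives of $C$ have to be estimated. Form $\lfloor n/\ell\rfloor$ disjoint batches of size $\ell$. Let $\hat\delta^{[i]}$ be the estimator (1) computed from batch $i$ with degrees $\lceil K_j\ell/n\rceil$. For $\gamma\in(0,1)$, let $\hat z$ be the empirical $(1-\gamma)$-quantile of the numbers $\sqrt\ell\,(\hat\delta^{[i]}(\hat u)-p)$. The desired property is
$$\mathbb P\big(\widehat{\mathrm{FWER}}\le\alpha+h'(p)\,\hat z/\sqrt n\big)\to1-\gamma.\tag{4}$$

**Theorem 3.2 (Growing number of hypotheses).** *Let Assumptions 2.2 and 3.1 hold, with $h'(p)>0$.*

*a) Consistency: If Assumption 2.2 holds with $d=o(N)$ at every level in a neighborhood of $p$, then $\widehat{\mathrm{FWER}}\to\alpha$ in probability.*

*b) Asymptotic normality: If $\liminf\sigma>0$ and $\varepsilon=o(\sigma)$, then*
$$\frac{\sqrt n\,(\widehat{\mathrm{FWER}}-\alpha)}{h'(p)\,\sigma}\xrightarrow{d}\mathcal N(0,1).$$

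*c) Asymptotic confidence region: If, in addition to the conditions of b), $n/\ell\to\infty$ and $\varepsilon\sqrt{n/\ell}=o(\sigma)$, then (4) holds. If $\varepsilon\to0$, one may take $\ell=\lceil n\varepsilon\rceil$.*

In particular, in case (I) with $N\asymp n$ and $\liminf\sigma>0$, parts b) and c) apply whenever $m=o(\sqrt n)$.

*Proof.* a) Let $p'$ be a level near $p$, with quantile $q'$ and effective number $d'$. Theorem 2.3 with $y=0$ and (2) give $\mathbb E|\hat\delta_n(q')-p'|=O(\sqrt{d'/N})\to0$. For $p'<p<p''$ we therefore have $q'\le\hat u\le q''$ with probability tending to one. Hence $\delta(\hat u)\to p$ in probability.

b) By (2), $\sqrt{d/N}\le\varepsilon/\sqrt d\le c\,\varepsilon/\sigma\to0$. It follows that $Nt\to\infty$ and $s_n:=\sqrt n/\sigma\to\infty$.

Fix $x\in\mathbb R$ and let $u_n(x)=q+x/(\lambda s_n)$. The corresponding $y$ in Theorem 2.3 satisfies $|y|\le|x|\sigma/(\lambda\sqrt t)\le c|x|$. In particular, $u_n(x)\in[0,1]$ for large $n$. The theorem gives
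$$s_n(\delta(u_n(x))-p)\to x,\qquad s_n(\hat\delta_n(u_n(x))-p)=x+s_n(P_n-P)f_{\mathbf q}+o_{\mathbb P}(1).$$
We have $|f_{\mathbf q}|\le1+\lambda\le cd$ and $d/(\sigma\sqrt n)\le\varepsilon/\sigma\to0$. By Lindeberg's theorem, $s_n(P_n-P)f_{\mathbf q}$ is asymptotically standard normal. Lemma 7.3 now gives the assertion.

c) For a batch, $N$ is replaced by a number at least $N\ell/n$. Hence $\varepsilon$ is replaced by a number at most $\varepsilon\sqrt{n/\ell}$. The proof of b) therefore applies to each batch, and Lemma 7.3 yields (4). For $\ell=\lceil n\varepsilon\rceil$ we have $\varepsilon\sqrt{n/\ell}\le\sqrt\varepsilon$. □

*Remark.* The variance $h'(p)^2\sigma^2$ agrees with the formula in [15, Theorem 3.5] once the first factor printed there is squared.

For fixed $m$, smoothness can be dropped. Call $\alpha$ *admissible* if $h'(p)>0$ and
$$C(\mathbf q+\mathbf x)=C(\mathbf q)+\psi(\mathbf x)+o(\|\mathbf x\|),\qquad\psi(\mathbf x)=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\lambda_I\min_{j\in I}x_j,\tag{5}$$
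for numbers $\lambda_I\ge0$ with $\lambda:=\sum_I\lambda_I>0$. This includes every level at which $C$ is differentiable at $\mathbf q$ and $h'(p)\delta'(q)>0$.

Let $(G_0,\mathbf G)$ be centered Gaussian with the covariance matrix of the indicators $\mathbb 1\{\mathbf U_1\le\mathbf q\}$ and $\mathbb 1\{U_{1j}\le q\}$, $1\le j\le m$.

**Theorem 3.3 (Arbitrary copulae).** *Let Assumption 3.1 hold, let $m$ and $C$ be fixed, and let $n/K_j\to\kappa_j\in[0,\infty)$ for each $j$.*

*a) Lebesgue almost every $\alpha\in(0,1)$ is admissible. If $\mathbb P(U_{1j}=U_{1l})=0$ for all $j\ne l$, then $\psi$ is linear for almost every $\alpha$.*

*b) For every admissible $\alpha$,*
$$\sqrt n\,(\widehat{\mathrm{FWER}}-\alpha)\xrightarrow{d}h'(p)L,\qquad L=G_0+\mathbb E[\psi(\boldsymbol\zeta-\mathbf G)\mid\mathbf G],$$
*where the $\zeta_j\sim\mathcal N(0,\kappa_jq(1-q))$ are independent of each other and of $(G_0,\mathbf G)$. If $\psi(\mathbf x)=\mathbf a^\top\mathbf x$, then $L\sim\mathcal N(0,\sigma^2)$.*

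*c) If $\alpha$ is admissible, $L$ has a continuous distribution function, $\ell\to\infty$ and $n/\ell\to\infty$, then (4) holds.*

*Proof.* a) Let $\mathcal E$ be the null set from Lemma 7.4. A Lipschitz function $g$ maps a set $E$ onto a set of measure at most $\int_E|g'|$. Therefore $\mathcal E'=\delta(\mathcal E\cup\{\delta'=0\})$ and $h(\mathcal E'\cup\{h'=0\})$ are null sets. If $1-\alpha$ lies outside the latter, then $h'(p)>0$, $q\notin\mathcal E$ and $\lambda=\delta'(q)>0$. Both claims follow from Lemma 7.4.

b) Let $u=q+x/(\lambda\sqrt n)$. Since $\psi(\mathbf x+y\mathbf 1)=\psi(\mathbf x)+\lambda y$, we have $\sqrt n(\delta(u)-p)\to x$.

Take $\mathbf k$ as in (1). Then $\boldsymbol\zeta_n=\sqrt n(\mathbf k/n-u\mathbf 1)$ is bounded in $L^2$ and converges in law to $\boldsymbol\zeta$. Let $\mathbb G_n(\mathbf v)=\sqrt n(P_n-P)[\mathbf 0,\mathbf v]$, with margins $\mathbb G_{nj}$, and put $\mathbf G_n=(\mathbb G_{nj}(q))_j$. If $\tau_j$ is the $k_j$-th order statistic of $U_{1j},\dots,U_{nj}$, then
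$$\sqrt n(\tau_j-q)=\zeta_{nj}+x/\lambda-\mathbb G_{nj}(\tau_j).$$
Asymptotic equicontinuity of the multivariate empirical process and (5) give
$$\sqrt n(\hat C_n(\mathbf k/n)-p)=\mathbb G_n(\boldsymbol\tau)+\sqrt n(C(\boldsymbol\tau)-p)=x+\mathbb G_n(\mathbf q)+\psi(\boldsymbol\zeta_n-\mathbf G_n)+o_{\mathbb P}(1).$$
The functions $C$ and $\psi$ are Lipschitz, and $\sup|\mathbb G_n|$ has sub-Gaussian tails uniformly in $n$ by [12]. The remainder is therefore bounded in $L^2$, so it tends to zero in $L^1$ and we may apply $\mathbb E_*$.

Finally, $\mathbb E_*\psi(\boldsymbol\zeta_n-\mathbf g)\to\mathbb E\psi(\boldsymbol\zeta-\mathbf g)$ uniformly in $\mathbf g$, because $\boldsymbol\zeta_n\to\boldsymbol\zeta$ in the first Wasserstein distance. Thus $\sqrt n(\hat\delta_n(u)-p)\xrightarrow{d}L+x$, and Lemma 7.3 applies with $s_n=\sqrt n$.

c) Since $\ell/\lceil K_j\ell/n\rceil\to\kappa_j$, the batches have the same limit, and Lemma 7.3 gives (4). □

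In particular, the normal limit holds at almost every level for every copula with a Lebesgue density, however irregular that density is.

## 4 Lower bounds

In this section $h$ is the identity, $p=1-\alpha$, $s=\sqrt p$, and $m=2b$ is even. The proofs are in Section 7.

**Theorem 4.1 (Failure at $m\asymp\sqrt n$).** *Let $\liminf m/\sqrt n>0$ and $m\log n=o(N)$. There are copulae satisfying Assumption 2.2 with $d=m$ and $\sigma=s(1-s)$ for which*
$$\liminf_{n\to\infty}\mathbb P\Big(\widehat{\mathrm{FWER}}\ge\alpha+\frac{(1-s)^2m}{4n}\Big)>\frac12.$$
*The probability tends to one if $m/\sqrt n\to\infty$.*

The conclusion of Theorem 3.2 b) would force $\mathbb P(\widehat{\mathrm{FWER}}>\alpha)\to1/2$. Hence $m=o(\sqrt n)$ cannot be replaced by $m=O(\sqrt n)$, whichever degrees with $N\asymp n$ are used. In this example the test errs on the anti-conservative side.

**Theorem 4.2 (All rank-based calibrations).** *Let $m\to\infty$ and $m\log m=o(n)$. For large $n$ there are finite sets $\mathcal C_n$ of copulae which satisfy Assumption 2.2 with $d=m$, with a common $A$, and with $\sigma\to s(1-s)$ uniformly, such that every $[0,1]$-valued function $\check u$ of the ranks satisfies*
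$$\max_{C\in\mathcal C_n}\mathbb P_C\Big(|1-\delta(\check u)-\alpha|\ge\frac{c_\alpha m}{n\log m}\Big)\ge\frac12-\frac2m.$$
*Here $c_\alpha>0$ depends only on $\alpha$.*

Within this range of $m$, no rank-based common local level is uniformly root-$n$ accurate once $m/(\sqrt n\log n)\to\infty$.

## 5 Application

Example 3.3 of [15] concerns sample means under stable laws and sample maxima under max-stable copulae. We verify our conditions for one standard model of each kind. For means of Gaussian vectors and for maxima under a Gumbel copula, $h$ is the identity.

**Proposition 5.1 (Gaussian copulae).** *Let $m\to\infty$. Let $C$ be Gaussian with a non-singular correlation matrix such that $\max_{j\ne l}|\rho_{jl}|\le\rho$ for a fixed $\rho<1$. At every fixed level, Assumption 2.2 holds for large $n$ in both versions (I) and (II), and $\liminf\sigma>0$.*

The proof is in Section 7. No sparsity and no uniform eigenvalue bound is required. For $N\asymp n$, parts b) and c) of Theorem 3.2 apply as soon as
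$$\min\{m,\ \log(2m)/t\}=o(\sqrt n).$$

**Proposition 5.2 (Gumbel copulae).** *Let $m\to\infty$ and $C(\mathbf v)=\exp\{-\|(-\log v_j)_j\|_\beta\}$ with fixed $\beta>1$. At every fixed level, Assumption 2.2 holds for large $n$ with $d\asymp m^{1/\beta}\log m$, and $\sigma^2\asymp m^{1/\beta}$.*

*Proof.* Put $\theta=m^{1/\beta}$. Then $\delta(u)=u^\theta$, so $t\asymp1/\theta$ and $\lambda\asymp\theta$. This gives (c).

On the cube $\|\mathbf v-\mathbf q\|_\infty\le t/2$ we have $x_j:=-\log v_j\asymp1/\theta$ and $g:=\|\mathbf x\|_\beta\asymp1$. Moreover,
$$\partial_jg=(x_j/g)^{\beta-1}\asymp\theta/m,\qquad\partial_{jl}g=(\beta-1)\big(\mathbb 1\{j=l\}\,\partial_jg/x_j-\partial_jg\,\partial_lg/g\big).$$
The absolute entries of the Hessian of $C$ therefore sum to $O(\theta^2)$. The same derivative formulas in dimension two, where $g\asymp t$, bound the bivariate densities by $O(1/t)$. Lemma 7.2 gives (a) in version (II), and (b).

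All variances and covariances of the indicators $\mathbb 1\{U_{1j}\le q\}$ are at least $q^{2^{1/\beta}}-q^2\asymp t$. Hence $\sigma\ge c\lambda\sqrt t-1/2$, and (2) gives the matching upper bound. □

For $N\asymp n$, the realized FWER under a Gumbel copula is thus asymptotically normal on the scale $(m^{1/\beta}/n)^{1/2}$ whenever $m^{1/\beta}\log^2m=o(n)$. This allows more hypotheses than observations.

## 6 Discussion

Theorem 3.2 carries the uncertainty quantification of [15] to growing families of hypotheses, up to a threshold which is sharp in the worst case. Theorem 3.3 shows that, in fixed dimension, smoothness assumptions matter for the existence of a limit law only on a null set of levels. The same subsampling bound serves in both settings.

Several restrictions remain. We treat equal local levels and a fixed function $h$, and consistency in growing dimension is proved in probability only. The two theorems are separate: we make no claim for non-smooth copulae of growing dimension. The lower bounds concern the class defined by Assumption 2.2, and particular models may allow larger $m$. We do not know whether another calibration attains root-$n$ accuracy for $m$ between $\sqrt n$ and $\sqrt n\log n$.

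## 7 Appendix

**Lemma 7.1.** *Let $\mathbf k$ be as in (1), and let $\mathbf v$ be one of $\boldsymbol\tau^{(1)},\boldsymbol\tau^+,\boldsymbol\tau^-$. For $r\ge2$ and a universal constant $c$,*
$$\|v_j-q\|_{L^r}\le c\big(\sqrt{rt/N}+r/N+|u-q|\big).$$

*Proof.* Let $V$ be either $\mathrm{Bin}(\nu,\mu)/\nu$, or the $i$-th order statistic of $\nu$ uniform variables with $\mu=i/\nu$. In the second case $\mathbb P(V\le z)=\mathbb P(\mathrm{Bin}(\nu,z)\ge i)$. In both cases the Chernoff bounds give
$$\mathbb P(|V-\mu|>x)\le2\exp\{-\nu x^2/(2\mu+2x)\}.$$
Integration yields $\|V-\mu\|_{L^r}\le c(\sqrt{r\mu/\nu}+r/\nu)$, and hence
$$\|V-t\|_{L^r}\le c\big(\sqrt{rt/\nu}+r/\nu+|\mu-t|\big).$$
Apply this first to $V_j=1-S_j/K_j$, with $\mu=1-u$. Then apply it conditionally on $S_j$ to $1-v_j$, for which $\nu\ge n-2$ and $|\mu-V_j|\le c/n$. If $v_j$ is one of the conventional values $0$ and $1$, then $|1-v_j-V_j|\le c/n$ directly. □

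**Lemma 7.2.** *Suppose that $C$ is twice continuously differentiable on a cube $\{\|\mathbf v-\mathbf q\|_\infty\le c_0t\}\subseteq[0,1]^m$, and that its bivariate margins have densities at most $c_1/t$ on the corresponding squares. Then Assumption 2.2 (b) holds.*

*Part (a) holds in version (I) if the absolute row sums of the Hessian are at most $c_1/t$ on the cube. It holds in version (II) if all absolute entries sum to at most $c_1/t^2$ there. The constant $A$ depends only on $c_0$ and $c_1$.*

*Proof.* For (b), use the density bound if $x\le c_0t$. Otherwise the probability is at most $2x\le2x^2/(c_0t)$.

Inside the cube, (a) follows from Taylor's formula, since the operator norm of a symmetric matrix is at most its largest absolute row sum.

Outside the cube, in case (I), project $\mathbf v$ onto the cube. Coordinate $j$ moves by at most $(v_j-q)^2/(c_0t)$, and $\omega$ is $1$-Lipschitz in each coordinate. In case (II), the bound at the upper corner of the cube gives $\lambda c_0t\le1+c_1$. Outside the cube, $|\omega(\mathbf v)|\le1+\lambda\|\mathbf v-\mathbf q\|_\infty$ is therefore at most a constant multiple of $Q(\mathbf v-\mathbf q)$. □

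**Lemma 7.3.** *Let $h'(p)>0$, $s_n\to\infty$, $\lambda=\lambda_n>0$ and $u_n(x)=q+x/(\lambda s_n)$. Suppose that for every $x\in\mathbb R$ we have $u_n(x)\in[0,1]$ eventually, and*
$$s_n(\delta(u_n(x))-p)\to x,\qquad s_n(\hat\delta_n(u_n(x))-p)\xrightarrow{d}L+x.\tag{6}$$
*Then $s_n(\widehat{\mathrm{FWER}}-\alpha)/h'(p)\xrightarrow{d}L$.*

*Suppose in addition that $n/\ell\to\infty$, that (6) holds for a batch estimator with $s_n'=s_n\sqrt{\ell/n}$ in place of $s_n$, and that $L$ has a continuous distribution function $F_L$. Then (4) holds.*

*Proof.* We have $\hat u\le u$ if and only if $\hat\delta_n(u)\ge p$. The second part of (6) thus gives $\lambda s_n(q-\hat u)\xrightarrow{d}L$. By monotonicity, the first convergence in (6) is locally uniform in $x$. Hence $s_n(p-\delta(\hat u))\xrightarrow{d}L$. Since $\widehat{\mathrm{FWER}}-\alpha=h(p)-h(\delta(\hat u))$, the delta method proves the first claim.

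Next, $\lambda s_n'(\hat u-q)\to0$ in probability. Fix $x>0$. With probability tending to one, all the variables $Z_i=s_n'(\hat\delta^{[i]}(\hat u)-p)$ lie between the respective values
$$s_n'\big\{\hat\delta^{[i]}(q\pm x/(\lambda s_n'))-p\big\}.$$
For each sign, these bounds are i.i.d. over $i$ and converge in law to $L\pm x$. Apply Chebyshev's inequality to their empirical distribution functions and let $x\downarrow0$. This shows that the empirical distribution function of the $Z_i$ converges pointwise to $F_L$ in probability.

For small $\eta>0$ choose $z_\pm$ with $F_L(z_\pm)=1-\gamma\pm\eta$. The empirical quantile $s_n\hat z/\sqrt n$ of the $Z_i$ lies in $[z_-,z_+]$ with probability tending to one. The first claim and $\eta\downarrow0$ give (4). □

**Lemma 7.4.** *For every copula there is a null set $\mathcal E$ such that, for all $q\in(0,1)\setminus\mathcal E$, the expansion (5) holds with some $\lambda_I\ge0$. If $\mathbb P(U_{1j}=U_{1l})=0$ for all $j\ne l$, then $\lambda_I=0$ for $|I|\ge2$.*

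Rademacher's theorem does not give this, because the diagonal has Lebesgue measure zero.

*Proof.* Let $\mathbf U\sim C$, $M=\max_jU_j$ and $\mathcal I=\{j:U_j=M\}$. Let $\Gamma=M-\max_{j\notin\mathcal I}U_j>0$, with $\Gamma=1$ if $\mathcal I$ contains all indices. The law of $M$ has a density bounded by $m$. Hence the functions
$$u\mapsto\mathbb P(M\le u,\ \mathcal I=I),\qquad u\mapsto\mathbb P(M\le u,\ \Gamma\le1/r),\quad r\in\mathbb N,$$
are Lipschitz. Denote their derivatives by $\lambda_I$ and $\gamma_r$.

Almost everywhere $\gamma_r$ decreases in $r$, and $\int\gamma_r=\mathbb P(\Gamma\le1/r)\to0$. So for $q$ outside a null set $\mathcal E$, all these derivatives exist at $q$ and $\gamma_r(q)\to0$.

Let $\|\mathbf x\|_\infty=\eta<1/(2r)$. The event $\{\mathbf U\le\mathbf q+\mathbf x\}$ is contained in $\{M\le q+\min_{j\in\mathcal I}x_j\}$. The latter has probability
$$\delta(q)+\sum_I\lambda_I(q)\min_{j\in I}x_j+o(\eta).$$
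On the difference of the two events, some $l\notin\mathcal I$ satisfies $q-\eta<U_l<M\le q+\eta$. Then $|M-q|\le\eta$ and $\Gamma\le1/r$, which has probability $2\eta\gamma_r(q)+o(\eta)$. Let $\eta\to0$ and then $r\to\infty$.

Without ties, $\mathcal I$ is almost surely a singleton, which gives the last claim. □

**The model behind the lower bounds.** Take $b$ probability densities on $[0,1]^2$, with copulae $D_1,\dots,D_b$. Draw a label $J$ uniformly from $\{1,\dots,b\}$. Draw $(X_{2J-1},X_{2J})$ from the $J$-th density, and all other coordinates independently and uniformly from $[-1,0]$. With $\tilde v=1-b(1-v)$, the copula of $\mathbf X$ satisfies
$$C(\mathbf v)=\frac1b\sum_{i=1}^bD_i(\tilde v_{2i-1},\tilde v_{2i}),\qquad\mathbf v\in[1-1/b,1]^m.\tag{7}$$

Suppose that the $D_i$ have uniformly bounded continuous second derivatives and tend to the independence copula in $C^1$, uniformly in $i$. Then $\tilde q\to s$, $t\asymp1/b$, $a_j\to s$ uniformly, and $\lambda^2t\asymp b$.

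On the cube in (7), the Hessian is block diagonal with entries $O(b)$, and the bivariate densities are $O(b)$. By Lemma 7.2, Assumption 2.2 holds with $d=m$. Finally, $\sigma^2$ tends to the variance of $(\mathbb 1\{V\le s\}-s)(\mathbb 1\{V'\le s\}-s)$ for independent uniform $V,V'$, which is $s^2(1-s)^2$.

**Proof of Theorem 4.1.** Take all $b$ densities uniform. Then $\sigma=s(1-s)$ and $\delta(1-w/b)=(1-w)^2$ for $w\in[0,1]$. Put $c_*=(1-s)^2/2$. Choose $w$ with $(1-w)^2=p-c_*b/n$, and let $u=1-w/b$. Then $w\to1-s$. On the event $\{\hat\delta_n(u)\ge p\}$ we have $\hat u\le u$, and hence $\widehat{\mathrm{FWER}}\ge\alpha+c_*b/n$. We bound the probability of this event.

Let $n_i$ be the number of observations with label $i$, and let $\mu=n/b$. As $\mu/\log n\to\infty$, the Chernoff bounds give $\max_i|n_i/\mu-1|\to0$ in probability. Pearson's statistic $\sum_i(n_i-\mu)^2/\mu$ has mean $b-1$ and variance at most $2b$. Therefore
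$$\sum_i\frac1{n_i}=\frac b\mu+\sum_i\frac{(n_i-\mu)^2}{\mu^2n_i}=\frac b\mu+\frac b{\mu^2}(1+o_{\mathbb P}(1)).\tag{8}$$

The number $n(1-\hat C_n(\mathbf k/n))$ counts the observations that are among the $n-k_j$ largest in some coordinate $j$. For $j\in\{2i-1,2i\}$ put $l_j=\min(n-k_j,n_i)$. Then $\mathbb E_*l_j\le\mu w$. Furthermore,
$$\mathbb P_*\big(n-k_j>\mu(1+w)/2\text{ for some }j\big)\le m\,e^{-cN/b}=o(1/n).$$
So, on an event that depends only on the labels and has probability tending to one,
$$n(1-\hat\delta_n(u))\le\sum_iY_i+o(1),\qquad Y_i=\mathbb E_*[l_{2i-1}+l_{2i}-H_i].$$
Here $H_i$ counts the observations with label $i$ that are among the $l_j$ largest in both coordinates $j=2i-1,2i$.

Given the labels, the $Y_i$ are independent. Given $\mathbf k$ as well, $H_i$ is hypergeometric with mean $l_{2i-1}l_{2i}/n_i$. The $l_j$ are independent under $\mathbb P_*$, and $x+y-xy/n_i$ is non-decreasing in $x,y\le n_i$. On the event above we may assume $\mu w\le n_i\le2\mu$ for all $i$, so the conditional mean of $Y_i$ is at most $2\mu w-\mu^2w^2/n_i$.

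Let $V_n$ be $n^{-1/2}$ times the sum of the conditionally centered $Y_i$. By (8),
$$\hat\delta_n(u)\ge(1-w)^2+(w^2+o_{\mathbb P}(1))\frac bn-\frac{V_n}{\sqrt n}=p+(c_*+o_{\mathbb P}(1))\frac bn-\frac{V_n}{\sqrt n}.$$

By [10], $H_i$ deviates from its conditional mean by more than $x$ with probability at most $2e^{-2x^2/n_i}$. By Jensen's inequality, the conditional second and third absolute central moments of $Y_i$ are at most $cn_i$ and $cn_i^{3/2}$. Thus $V_n$ has conditional variance at most $c$, and the third absolute moments of its summands add up to $O(b^{-1/2})$.

Lindeberg's replacement argument, with a smooth function between $\mathbb 1_{(-\infty,x/2]}$ and $\mathbb 1_{(-\infty,x]}$, now gives
$$\liminf_n\mathbb P(V_n\le x)\ge\Phi\big(x/(2\sqrt c)\big)\qquad\text{for every }x>0,$$
where $\Phi$ is the standard normal distribution function. We may take any $x<c_*\liminf b/\sqrt n$, which proves both assertions. □

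**Proof of Theorem 4.2.** We use two priors with matching moments, a device from the estimation of non-smooth functionals [14]. Put
$$\varrho=\tfrac14\min(s,1-s),\qquad r=2\lceil\log_2b\rceil,\qquad\eta^2=\frac{\varrho b}{4nr}.$$
Then $r\eta\to0$. Fix a smooth function $\chi_0$, supported in $(s-2\varrho,s+2\varrho)$ and equal to one on $[s-\varrho,s+\varrho]$. Define
$$\chi(x)=\eta^2\cos\{\pi(x-s)/\eta\}\chi_0(x),\qquad g=\varrho^{-1}\big(\mathbb 1_{[s-3\varrho,s-2\varrho]}-\mathbb 1_{[s+2\varrho,s+3\varrho]}\big).$$
For large $n$ and $|\theta|\le r\eta/2$, the function
$$w_\theta(x,y)=(1+\theta g(x))\big(1+\chi'(x)(1-2y)\big)$$
is a positive density on $[0,1]^2$, because $g\chi'=0$. Its second margin is uniform. Its first marginal distribution function equals $x+\theta$ on $[s-2\varrho,s+2\varrho]$. Its copula is therefore
$$D_\theta(v,v')=vv'+\chi(v-\theta)\,v'(1-v').$$
We have $\chi'=O(\eta)$ and $\chi''=O(1)$, so the discussion after (7) applies. Let $\mathcal C_n$ consist of the copulae obtained from $w_{\theta_1},\dots,w_{\theta_b}$, where each $\theta_i/\eta$ is an integer in $[-r/2,r/2]$.

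Let $\theta=\eta(B-r/2)$ with $B\sim\mathrm{Bin}(r,1/2)$. Let $\mu_+$ and $\mu_-$ be the laws of $\theta$ given that $\theta/\eta$ is even and odd, respectively. Their $k$-th moments differ by
$$\Delta_k=2\,\mathbb E[(-1)^{\theta/\eta}\theta^k].$$
This vanishes for $k<r$, being a multiple of an $r$-th difference of a polynomial of degree $k$. Comparing moments of a Rademacher sum with Gaussian moments gives
$$\Delta_k^2\le4\,\mathbb E\theta^{2k}\le4\,k!\,(r\eta^2/2)^k.$$

Let $\mathbb P_\pm$ be the law of the sample when the $\theta_i$ are i.i.d. from $\mu_\pm$. Given the labels, the observations with different labels are independent under both laws. The active pairs of the $n_i$ observations with label $i$ have likelihood ratio
$$\prod_l(1+\theta_ig(x_l))=\sum_k\theta_i^ke_k$$
with respect to $w_0^{\otimes n_i}$. Here the $e_k$ are the elementary symmetric polynomials in the $g(x_l)$. Under $w_0^{\otimes n_i}$ they are orthogonal, with squared norms $\binom{n_i}k(2/\varrho)^k$.

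Since $\mathbb E\binom{n_i}k\le(n/b)^k/k!$, the expected squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{k\ge r}\Big(\frac{nr\eta^2}{\varrho b}\Big)^k=\frac{16}3\,4^{-r}.$$
Summing the resulting total variation bounds over the $b$ labels gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2b\,2^{-r}\le2/b$.

Let $u^*=1-(1-s)/b$. By (7), $\delta(u^*)=p\pm s(1-s)\eta^2$ under the respective prior. By monotonicity of $\delta$, we have $|\delta(\check u)-p|\ge s(1-s)\eta^2$ on $\{\check u\ge u^*\}$ under $\mathbb P_+$, and on $\{\check u<u^*\}$ under $\mathbb P_-$. These two probabilities add up to at least $1-2/b$. The law of the ranks depends only on the copula, and $\eta^2\asymp m/(n\log m)$, so the theorem follows. □

**Proof of Proposition 5.1.** Constants may depend on $\rho$ and $p$. Let $\mathbf Z$ be the underlying Gaussian vector, $F$ its distribution function, $\phi$ the standard normal density, and $z=\Phi^{-1}(q)$. We use three known facts.

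- Nazarov's inequality [7]: if a centered Gaussian vector $\boldsymbol\xi$ of dimension at most $m$ has all variances at least $v^2$, then $\mathbb P(\boldsymbol\xi\le\mathbf y+x\mathbf 1)-\mathbb P(\boldsymbol\xi\le\mathbf y)\le x(\sqrt{2\log m}+2)/v$ for all $\mathbf y$ and $x>0$.
- The function $F$ is log-concave [19].
- By Gaussian isoperimetry [1], $M(y)=F(y\mathbf 1)$ satisfies $M'\ge\phi(\Phi^{-1}(M))$.

Derivative bounds under pairwise non-degeneracy, related to those below, appear in [9].

*Regularity.* Slepian's comparison with the $\rho$-equicorrelated vector gives $z^2\ge(1-\rho)\log m$ for large $m$. Consider the cube $\|\mathbf v-\mathbf q\|_\infty\le c_0t$ with $c_0\le1/2$, and put $y_j=\Phi^{-1}(v_j)$. Mills' ratio gives $\phi(y_j)\asymp tz$ and $|y_j-z|\le cc_0/z$. By Nazarov's inequality, $F(\mathbf y)\ge p/2$ on the cube if $c_0$ is small.

Let $\xi_{jl}=Z_l-\rho_{jl}Z_j$, and let subscripts on $F$ denote derivatives. Then
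$$F_j(\mathbf y)=\phi(y_j)\,\mathbb P(\xi_{jl}\le y_l-\rho_{jl}y_j\text{ for all }l\ne j).$$
Hence $F_{jl}\ge0$ for $l\ne j$, and $F_{jj}=-y_jF_j-\sum_{l\ne j}\rho_{jl}F_{jl}$. It follows that
$$\partial_{jl}C=\frac{F_{jl}}{\phi(y_j)\phi(y_l)}\quad(l\ne j),\qquad\partial_{jj}C=-\frac{\sum_{l\ne j}\rho_{jl}F_{jl}}{\phi(y_j)^2}.$$
Nazarov's inequality gives $\sum_jF_j\le cz$ and $\sum_{l\ne j}F_{jl}\le cz\phi(y_j)$. The absolute row sums of the Hessian of $C$ are thus at most $c/t$. By log-concavity,
$$\sum_{j\ne l}(1-\rho_{jl})F_{jl}=\sum_{j,l}F_{jl}+\sum_jy_jF_j\le\frac{(\sum_jF_j)^2}F+\sum_jy_jF_j\le cz^2.$$
So all absolute entries of that Hessian sum to at most $c/t^2$. The bivariate copula densities are at most $c/\phi(y_l)\le c/t$. Lemma 7.2 gives (a) in both versions, and (b).

For (c), note that $\lambda\phi(z)=M'(z)\ge\phi(\Phi^{-1}(p))$ and $\phi(z)^2=\operatorname{Cov}(Z_1,\mathbb 1\{Z_1>z\})^2\le t$.

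*Non-degeneracy.* Let $W=\sum_ja_j\mathbb 1\{Z_j>z\}$ and $Y=W-\mathbb 1\{\max_jZ_j>z\}$. Then $\sigma^2=\operatorname{Var}Y$. Since $Y=0$ on an event of probability $p$, the Cauchy–Schwarz inequality gives $\sigma^2\ge p\,\mathbb EY^2$.

Suppose that $\sigma\to0$ along a subsequence. Along it,
$$\mathbb EY^2\to0,\qquad t\lambda=\mathbb EW\to1-p,\qquad\operatorname{Var}W\to p(1-p).\tag{9}$$
As in [6], write $M'(y)=\phi(y)\sum_ja_j(y)$ with the non-decreasing functions
$$a_j(y)=\mathbb P(\xi_{jl}\le(1-\rho_{jl})y\text{ for all }l\ne j),\qquad a_j(z)=a_j.$$

Fix a small $\eta>0$ and put $z'=z-\eta/z$. For $z<x\le z+\eta(1-\rho)/z$ we have $z-\rho_{jl}x\ge(1-\rho_{jl})z'$. The event that $Z_j$ is the only coordinate above $z$ therefore has probability at least $c_\eta t\,a_j(z')$, with $c_\eta>0$. On this event $Y=a_j-1$. By (9),
$$t\sum_ja_j(z')(1-a_j)^2\to0.$$
Log-concavity of $M$ and Nazarov's inequality give
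$$\sum_ja_j(z')\ge\lambda\,\frac{M(z')\phi(z)}{M(z)\phi(z')}\ge(1-c\eta)\lambda.$$
As $a_j(z')\le a_j$, we obtain $\limsup t\sum_ja_j(1-a_j)^2\le c\eta$. Since $\eta$ is arbitrary, this sum tends to zero. The Cauchy–Schwarz inequality and (9) then give $t\|\mathbf a\|_2^2\to1-p$.

For two standard normal variables with correlation $r$, the covariance of their indicators of exceeding $z$ has derivative $(2\pi)^{-1}(1-r^2)^{-1/2}e^{-z^2/(1+r)}$ in $r$. For large $z$ this derivative increases on $[-\rho,\rho]$, so the covariance is at least $r\phi(z)^2$. Since the correlation matrix is positive definite and $t^2+\phi(z)^2=o(t)$,
$$\operatorname{Var}W\ge\{t-t^2-\phi(z)^2\}\|\mathbf a\|_2^2\to1-p.$$
This contradicts (9), because $p<1$. □
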